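\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{The Kolmogorov--Chentsov theorem on metric spaces at and above the critical H\"older exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

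\begin{abstract}
Consider a metric-valued process indexed by a metric space $(\Theta,d)$ with covering numbers $O(\eta^{-t})$, whose increments have $p$-th moments $O(d^q)$, $q>t$. Kr\"atschmer and Urusov bounded its H\"older constants of all orders below $(q-t)/p$. For $1\le t<q\le p$ we show that the bound holds at the order $(q-t)/p$ itself, with a scale-invariant constant on all subsets of $\Theta$, if and only if $(\Theta,d^{q/p})$ embeds isometrically into a complete Ahlfors $(tp/q)$-regular space with a $p$-Poincar\'e inequality. For $q=p>t\ge1$ this gives the critical order on relatively compact subsets of Riemannian manifolds and Carnot groups of Hausdorff dimension $t$. It excludes that order on compact Euclidean sets of positive $t$-dimensional measure unless $t$ is an integer and the set is rectifiable. For all $p>0$ and $q>t$, with complete state space and no further condition on $\Theta$, we also extend the theorem of Kr\"atschmer and Urusov to an inequality for Hausdorff contents. It yields each order $\beta\in[(q-t)/p,q/p[$ pointwise, outside a random set of dimension at most $\beta p-q+t$.

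\smallskip
\emph{Keywords}: Kolmogorov--Chentsov type theorems, critical exponent, Poincar\'e inequality, chaining, Hausdorff content.
\end{abstract}

\section{Introduction and main results}

Our index set is a totally bounded metric space $(\Theta,d)$ with at least two points. We write $\Delta(A)$ for the diameter of a set $A$, $B(x,r)$ for a closed ball, and $N(\Theta,\eta)$ for the least number of balls of radius $\eta$ covering $\Theta$. The usual size condition, with constants $C,t>0$, is
\begin{equation}\label{cover}
N(\Theta,\eta)\le C\eta^{-t},\qquad 0<\eta\le\Delta(\Theta).
\end{equation}
We study processes $(X_\theta)$ with values in a metric space $(\cX,d_\cX)$ such that, for some $M,p,q>0$ and all indices $\theta,\vartheta$,
\begin{gather}
(X_\theta,X_\vartheta)\text{ is a Borel random element of }\cX^2,\label{meas}\\
\E\big[d_\cX(X_\theta,X_\vartheta)^p\big]\le M\,d(\theta,\vartheta)^q.\label{mom}
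\end{gather}
Let $q>t$ and $\beta_*:=(q-t)/p$. Kr\"atschmer and Urusov \cite[Theorem~1.1]{KU} derived from \eqref{cover}--\eqref{mom} that
\begin{equation}\label{KU}
\E\bigg[\sup_{\theta\ne\vartheta\in A}\frac{d_\cX(X_\theta,X_\vartheta)^p}{d(\theta,\vartheta)^{\beta p}}\bigg]\le M\,\overline L(\Delta(\Theta),C,t,p,q,\beta)<\infty,\qquad 0<\beta<\beta_*,
\end{equation}
for all countable $A\subseteq\Theta$. This gives a H\"older-continuous modification when $\cX$ is complete. We ask what remains true for $\beta=\beta_*$ and for $\beta>\beta_*$.

The answer at $\beta_*$ involves a notion from analysis on metric spaces. Let $t,p\ge1$. A complete metric space $Y$ with at least two points and a Borel measure $\mu$ is a \emph{$t$-regular $p$-PI space} with constant $c\ge1$ if every ball $B=B(y,r)$ with $0<r<2\Delta(Y)$ satisfies $c^{-1}r^t\le\mu(B)\le cr^t$ and the Poincar\'e inequality
\[
\frac1{\mu(B)}\int_B|f-f_B|\,d\mu\le cr\bigg(\frac1{\mu(B(y,cr))}\int_{B(y,cr)}(\Lip f)^p\,d\mu\bigg)^{1/p}
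\]
for all Lipschitz $f\colon Y\to\R$. Here $f_B$ is the mean of $f$ over $B$, and $\Lip f(u)=\limsup_{v\to u}|f(u)-f(v)|/d(u,v)$.

\begin{theorem}\label{main}
Let $1\le t<q\le p$. Then {\rm(a)}, {\rm(b)} and {\rm(c)} are equivalent.
\begin{itemize}
\item[\rm(a)] There is $K<\infty$ such that, for every at most countable $A\subseteq\Theta$ with $\Delta(A)>0$, every metric space $\cX$ and every process $(X_\theta)_{\theta\in A}$ satisfying \eqref{meas} and \eqref{mom},
\begin{equation}\label{crit}
\E\bigg[\sup_{\theta\ne\vartheta\in A}\frac{d_\cX(X_\theta,X_\vartheta)^p}{d(\theta,\vartheta)^{\beta_*p}}\bigg]\le KM\Delta(A)^t.
\end{equation}
\item[\rm(b)] Statement {\rm(a)} holds for finite $A$ and $\cX=\R$.
\item[\rm(c)] $(\Theta,d^{q/p})$ is isometric to a subset of a $(tp/q)$-regular $p$-PI space.
\end{itemize}
In this case \eqref{cover} holds for some $C$. If, moreover, $\cX$ is complete, then every process on $\Theta$ satisfying \eqref{meas} and \eqref{mom} has a modification whose paths are H\"older-continuous of order $\beta_*$.
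\end{theorem}

\begin{remark}\label{reduce}
For $A\subseteq\R^n$ and $t=n$, scaling turns the right-hand side of \eqref{KU} into a constant times $M\Delta(A)^{q-\beta p}$. Thus \eqref{crit} is the limiting form of \eqref{KU}.

Replacing $(d,t,q)$ by $(d^{q/p},tp/q,p)$ changes none of (a)--(c), so it suffices to prove the theorem for $q=p$. The theorem makes no claim for $q>p$ or $t<1$.
\end{remark}

The second result needs no such restrictions. For $s\ge0$, the Hausdorff content $\cH^s_\infty(E)$ of $E\subseteq\Theta$ is the infimum of $\sum_ir_i^s$ over all at most countable covers of $E$ by balls of radii $r_i>0$. For $h\colon\Theta\to[0,\infty]$ put
\[
\int h\,d\cH^s_\infty:=\int_0^\infty\cH^s_\infty(\{h>y\})\,dy .
\]
For $s=0$ this is $\sup h$. We write $\E^*$ for outer expectation.

\begin{theorem}\label{content}
Assume \eqref{cover}--\eqref{mom} with $p>0$ and $q>t>0$, and let $\cX$ be complete. Then $X$ has a continuous modification $\widetilde X$. Put
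\[
O_\delta(\theta):=\sup_{d(\theta,\vartheta)<\delta}d_\cX(\widetilde X_\theta,\widetilde X_\vartheta),\qquad
G_\beta(\theta):=\sup_{\vartheta\ne\theta}\frac{d_\cX(\widetilde X_\theta,\widetilde X_\vartheta)}{d(\theta,\vartheta)^\beta}.
\]
There is $K=K(p,q,t)<\infty$ such that, for all $s\in[0,t]$, all $\delta\in\,]0,2\Delta(\Theta)]$ and all $\beta>0$ with $\alpha:=q-t+s-\beta p>0$,
\begin{align}
\E^*\int O_\delta^p\,d\cH^s_\infty&\le KMC\,\delta^{q-t+s},\label{osc}\\
\E^*\int G_\beta^p\,d\cH^s_\infty&\le KMC\,\frac{\Delta(\Theta)^\alpha}{1-2^{-\alpha}}.\label{point}
\end{align}
In particular, for $\beta\in[\beta_*,q/p[$, the set $\{G_\beta=\infty\}$ almost surely has Hausdorff dimension at most $p(\beta-\beta_*)$.
\end{theorem}

\begin{remark}
The case $s=0$ of \eqref{point}, applied in the completion of $\cX$, is \eqref{KU}. The case $s=0$ of \eqref{osc} removes the logarithmic factor from the rate given by \cite[Lemma~1.1]{KU}.

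The rate in \eqref{osc} is attained for every $s$ when $\Theta=[0,1]^n$ and $t=n<q\le p$. Indeed, let $U$ be uniform on $\Theta$, let $\delta\le1$, and put $X_\theta=\delta^{\beta_*}(1-|\theta-U|/\delta)_+$. Then \eqref{mom} holds with $M$ independent of $\delta$, and $O_\delta\ge\frac38\delta^{\beta_*}$ on $B(U,\delta/8)$.
\end{remark}

Earlier criteria on general metric spaces use covering numbers or majorizing measures. Talagrand \cite{Ta90} studied boundedness under Orlicz increment conditions. Bednorz \cite{Be10} characterized it when some power greater than one of the metric is again a metric, which corresponds to $q<p$. Moduli of continuity in terms of majorizing measures are due to Kwapie\'n and Rosi\'nski \cite{KR} and Bednorz \cite{Be07}. For power functions, the matching upper and lower bounds in \cite{Be07} require a small change of the power. Cox and van Winden \cite{CW} treat general moduli on doubling index spaces.

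The growth of covering numbers or of measures of balls cannot decide the critical case. The Sierpi\'nski carpet and a Laakso space of the same dimension $t$ are both Ahlfors $t$-regular. For $q=p>t$, the order $\beta_*$ is always attained on the second space and can fail on the first (Section~\ref{examples}).

For real processes on a cube and $q=p$, the critical order follows from Morrey's embedding, and our proof of (c)$\Rightarrow$(a) extends that argument. The main work lies in the converse, where the measure and the ambient space have to be constructed. The closest work we know is by Eriksson-Bique \cite{EB}. He thickens suitably connected subsets of a metric measure space to spaces with a Poincar\'e inequality for some exponent. We use his idea of attaching a graph built on nets, and our induction on distances resembles his gap filling. In our setting no measure is given, and both the dimension and the exponent $p$ are prescribed. Hyde, Villa and Violo \cite{HVV} place uniformly rectifiable sets inside sets with a Poincar\'e inequality. The equivalence of Morrey and Poincar\'e inequalities on a given regular space is in \cite{DJS}. Our stopping arguments follow the methods of David and Semmes \cite{DS}.

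The dimension bound in Theorem~\ref{content} is a counterpart, without any doubling assumption, of Jaffard's bound for Besov functions on $\R^n$ \cite{Ja}. Its proof is a multiscale refinement of the ball-growing argument in \cite[Lemma~B.2.7]{Ta14}, on which \cite{KU} is based.

\medskip
Theorem~\ref{main} rests on the following quantitative statement about finite spaces.

\begin{lemma}\label{key}
Let $1\le t<p$. Let $S$ be a finite metric space with at least two points that satisfies {\rm(b)} with $q=p$ and constant $K$. Then $S$ embeds isometrically into a compact $t$-regular $p$-PI space $Y$ with constant $c$ and $\Delta(Y)\le c\Delta(S)$, where $c$ depends only on $K,p,t$.
\end{lemma}

Section~\ref{nonuniform} gives a converse that assumes no uniformity over subsets. Section~\ref{examples} contains examples. Lemma~\ref{key} and both theorems are proved in Section~\ref{proofs}. The published results that we use are stated as (F1)--(F6) in the appendix.

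\section{Non-uniform version of Theorem~\ref{main}}\label{nonuniform}

The mere existence of modifications of order $\beta_*$ forces (c) outside a small set.

\begin{proposition}\label{lusin}
Let $\Theta$ be compact and $1\le t<q\le p$. Suppose that every real process on $\Theta$ satisfying \eqref{mom} has a modification with H\"older-continuous paths of order $\beta_*$. Then for each $\eps>0$ there is a closed $F\subseteq\Theta$ that satisfies {\rm(c)} and $\cH^t_\infty(\Theta\setminus F)\le\eps$.
\end{proposition}

The substitution in Remark~\ref{reduce} also preserves the content, so we take $q=p$ and write $\beta=1-t/p$. For a real function $f$ and a set $A$ let $A^{(2)}:=\{(u,v)\in A^2\mid u\ne v\}$ and
\[
\nabla f(u,v):=\frac{|f(u)-f(v)|}{d(u,v)},\qquad [f]_A:=\sup_{(u,v)\in A^{(2)}}\frac{|f(u)-f(v)|}{d(u,v)^\beta}.
\]
We set $\nabla f(u,u)=0$ and $\sup\emptyset=0$. We need a standard duality argument (cf.\ \cite{Ta90,KR,Be07}).

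\begin{lemma}\label{dual}
Let $A$ be a bounded metric space with at least two points, and let $L>0$. Suppose that all finite families of Lipschitz functions on $A$ satisfy
\begin{equation}\label{fam}
\sum_i[f_i]_A^p\le L\sup_{A^{(2)}}\sum_i(\nabla f_i)^p.
\end{equation}
Then there is a positive linear functional $w$ on $\ell^\infty(A^{(2)})$ with $w(1)=L$ and $[f]_A^p\le w((\nabla f)^p)$ for all Lipschitz $f$.
\end{lemma}

\begin{proof}
By \eqref{fam}, the convex hull of $\{(\nabla f)^p\mid[f]_A=1\}$ misses the open convex set $U=\{h\mid\sup h<1/L\}$. Hence some nonzero continuous functional $w$ is at least $\sup_Uw$ on this hull. Since $U$ is stable under subtracting nonnegative functions, $w$ is positive. Normalizing $w(1)=L$ gives $\sup_Uw=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lusin}]
We first show that \eqref{fam} holds on $A=\Theta$ for some $L$. Otherwise there are finite families $(f_{n,i})_i$ of nonconstant functions, all vanishing at one fixed point, with
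\[
\sum_i(\nabla f_{n,i})^p\le1,\qquad L_n:=\sum_i[f_{n,i}]_\Theta^p>(n2^n)^p.
\]
Let $X^n$ equal $a_{n,i}^{-1/p}f_{n,i}$ with probability $a_{n,i}:=[f_{n,i}]_\Theta^p/L_n$. Then $X^n$ satisfies \eqref{mom} with $M=1$, and surely $[X^n]_D>n2^n$, where $D$ is a countable dense set. Take independent symmetric signs $\eps_n$, independent of $(X^n)_n$. For each $\theta$, the series $X_\theta=\sum_{n\ge1}\eps_n2^{-n}X^n_\theta$ converges absolutely almost surely and in $L^p$, and $X$ satisfies \eqref{mom}. Given all $X^k$ and all signs but $\eps_n$, at least one value of $\eps_n$ gives $[X]_D>n$. Thus $[X]_D=\infty$ with probability at least $1/2$, a contradiction.

Let $w$ come from Lemma~\ref{dual}. Define a measure $\mu$ of mass $2L$ by $\int\psi\,d\mu=w\big((u,v)\mapsto\psi(u)+\psi(v)\big)$ for continuous $\psi$. Choosing $\mathbf 1_{B(x,2r)}\le\psi\le\mathbf 1_{B(x,3r)}$, we get
\begin{equation}\label{loc}
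\sum_i[f_i]_\Theta^p\le\mu(B(x,3r))\,\sup\sum_i(\nabla f_i)^p\quad\text{if all $f_i$ vanish off }B(x,2r).
\end{equation}
The set $F:=\{x\mid\mu(B(x,r))\le\Lambda r^t\text{ for all }r>0\}$ is closed. By the $5r$-covering lemma, $\cH^t_\infty(\Theta\setminus F)\le2L5^t/\Lambda$, which is at most $\eps$ for large $\Lambda$.

Let $A\subseteq F$ be finite, $x\in A$ and $r=\Delta(A)>0$. Put $n_a=d(a,A\setminus\{a\})$ for $a\in A$. The functions $f_a=(n_a/3-d(a,\cdot))_+$ have disjoint supports in $B(x,2r)$, and $[f_a]^p_\Theta\ge3^{-p}n_a^t$. So \eqref{loc} gives $\sum_an_a^t\le2\cdot3^{p+t}\Lambda r^t$. Hence $F$ is doubling.

Now let $f=(f_i)\colon A\to\ell^p_n$ be $1$-Lipschitz with $f(x)=0$. Extend it to $\Theta$ by (F5) and multiply the extension by $\min\{1,(2-d(x,\cdot)/r)_+\}$. The product equals $f$ on $A$, vanishes off $B(x,2r)$, and has a Lipschitz constant bounded independently of $A$ and $f$. By \eqref{loc}, inequality \eqref{fam} holds on $A$ with $Kr^t$ in place of $L$, where $K$ does not depend on $A$. Lemma~\ref{dual} and taking expectations give (b) for $F$. Theorem~\ref{main} now gives (c).
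\end{proof}

\section{Examples: manifolds, Carnot groups and fractals}\label{examples}

In this section $q=p$, so \eqref{mom} is a Lipschitz condition in $L^p$.

\begin{corollary}
Statement {\rm(a)} holds for all $q=p>t$ if $\Theta$ is a relatively compact subset of a connected $t$-dimensional Riemannian manifold, or a bounded subset of a Carnot group of homogeneous dimension $t$. For every real $t\ge1$ it also holds, for all $q=p>t$, on some compact Ahlfors $t$-regular space.
\end{corollary}

\begin{proof}
Use (F2) and Theorem~\ref{main}. In the first case, $\Theta$ lies in the interior of a compact connected submanifold with smooth boundary. It therefore embeds bi-Lipschitzly into the double of that submanifold, which is a closed manifold. Statement (a) is bi-Lipschitz invariant.
\end{proof}

\begin{corollary}
For given $\Theta$ and $t\ge1$, the set of $p>t$ for which {\rm(a)} holds with $q=p$ is empty or an open half-line.
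\end{corollary}

\begin{proof}
Condition (c) persists when $p$ increases, by H\"older's inequality, and when $p$ decreases slightly, by (F4).
\end{proof}

\begin{proposition}\label{rect}
Let $1\le t<p=q$, and let $\Theta\subseteq\R^n$ be compact with Hausdorff measure $\cH^t(\Theta)>0$. Suppose that every real process on $\Theta$ satisfying \eqref{mom} has a modification with H\"older-continuous paths of order $1-t/p$. Then $t$ is an integer, and $\cH^t$-almost all of $\Theta$ is covered by countably many Lipschitz images of subsets of $\R^t$.
\end{proposition}

\begin{proof}
By Proposition~\ref{lusin} it suffices to treat a compact $F\subseteq\Theta$ that lies isometrically in a $t$-regular $p$-PI space $(Y,\mu)$. On $Y$ the measures $\mu$ and $\cH^t$ are comparable. Extend the coordinates of the inclusion $F\to\R^n$ to Lipschitz functions on $Y$, and let $(U,\varphi)$ be a chart from (F6), with $\varphi\colon Y\to\R^k$. By differentiability of these coordinates, for almost every $x\in F\cap U$ there is an integer $j\ge1$ such that
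\[
d(x,y)\le j|\varphi(x)-\varphi(y)|\quad\text{for all }y\in F\text{ with }d(x,y)<1/j.
\]
So almost all of $F\cap U$ is a countable union of Borel sets $E$ on which $\varphi$ is bi-Lipschitz. If $\mu(E)>0$, then $0<\cH^t(\varphi(E))<\infty$, and $\varphi(E)$ has positive Lebesgue measure by (F6). Hence $k=t$.
\end{proof}

For instance, on the Sierpi\'nski carpet with $t=\log8/\log3$ and any $q=p>t$, some real process satisfying \eqref{mom} has no modification of order $\beta_*$.

\section{Proofs}\label{proofs}

We use the following observation twice. Let $\cX$ be complete, let $X$ satisfy \eqref{meas} and \eqref{mom}, and suppose that $X$ is almost surely uniformly continuous on a countable dense $D\subseteq\Theta$. Let $\widetilde X$ be its continuous extension from $D$, set equal to a constant on the exceptional event. Then $\widetilde X$ is a modification of $X$, because Fatou's lemma and \eqref{mom} give $\E\,d_\cX(X_\theta,\widetilde X_\theta)^p=0$.

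Until Section~\ref{lastproof} we assume $1\le t<p=q$, and we put $\beta=1-t/p$ and $r_j=5^{-j}$. A set is \emph{$r$-separated} if its distinct points are at distance at least $r$. We write $\osc(f,E)=\sup_{u,v\in E}|f(u)-f(v)|$. We shall work in spaces in which
\begin{equation}\label{hom}
\text{$r$-separated subsets of balls of radius $R\ge r$ have at most $c_0(R/r)^t$ points.}
\end{equation}
In such a space fix $N_0\subseteq N_1\subseteq\cdots$, where $N_j$ is a maximal $r_j$-separated set. The next lemma is a Whitney-type smoothing.

\begin{lemma}\label{smooth}
Let $Y$ satisfy \eqref{hom}, and let $\rho\colon Y\to[0,1]$ be $\frac12$-Lipschitz. For every $f\colon Y\to\R$ there is $f_\rho\colon Y\to\R$ with the following properties.
\begin{itemize}
\item[\rm1)] $f_\rho(u)$ lies in the convex hull of $f(B(u,10\rho(u)))$.
\item[\rm2)] If $d(u,v)>\rho(u)$, then $|f_\rho(u)-f_\rho(v)|\le\osc\big(f,B(u,16d(u,v))\big)$.
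\item[\rm3)] If $d(u,v)\le\rho(u)$ and $r_{j+1}<\rho(u)\le r_j$, then
\[
\nabla f_\rho(u,v)\le c(c_0,t)\,r_j^{-1}\osc\big(f,N_{j+2}\cap B(u,11r_j)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F(u,r_i)$ be the average of the values $f(z)$, $z\in N_i$, with weights proportional to $(2-d(u,z)/r_i)_+$. These numbers are $r_i^{-1}$-Lipschitz in $u$, their sum is at least $1$, and boundedly many are nonzero. Interpolate affinely in the second variable, put $F(u,0)=f(u)$, and set $f_\rho(u)=F(u,\rho(u))$.

Then 1) holds. It implies 2), since there $\rho(v)<\frac32d(u,v)$. In 3) we have $\rho(u)/2\le\rho(v)\le3\rho(u)/2$. So only the levels $j-1\le i\le j+2$ and only points of $N_{j+2}\cap B(u,11r_j)$ are involved. Changing first $u$ to $v$ and then $\rho(u)$ to $\rho(v)$ gives the bound.
\end{proof}

\subsection{Proof of Lemma~\ref{key}}

Duality provides weights on the pairs of each subset of $S$. We first merge these into weights of bounded density. We then replace them by a sparse family of cubes of full weight, and finally attach a PI space to each edge of the resulting graph.

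Here $\lesssim$ and ``bounded'' refer to constants depending only on $K,p,t$, unless stated otherwise. Applying (b) to $X=f_I$ with a uniform index $I$ gives \eqref{fam} on each $A\subseteq S$, with $L=K\Delta(A)^t$. By Lemma~\ref{dual} and symmetrization there are symmetric $w_A\colon S^2\to[0,\infty[$, vanishing off $A^{(2)}$, with
\begin{equation}\label{net}
\sum_{u,v}w_A(u,v)\le K\Delta(A)^t,\qquad[f]_A^p\le\sum_{u,v}w_A(u,v)\nabla f(u,v)^p .
\end{equation}
For a singleton $A$ we have $w_A=0$.

\begin{lemma}\label{pack}
Consider finitely many $u_i\in B(x,r)\subseteq S$ and $s_i\in\,]0,r]$. Suppose that for each $i$ at most $n$ indices $i'$ satisfy $d(u_i,u_{i'})<s_i$. Then $\sum_is_i^t\lesssim nr^t$. In particular, $S$ satisfies \eqref{hom}.
\end{lemma}

\begin{proof}
Let $\card A\ge2$, $a\in A$ and $n_a=d(a,A\setminus\{a\})$. Testing \eqref{net} with $\mathbf 1_{\{a\}}$ gives $n_a^t\le2\sum_vw_A(a,v)$. Hence $\sum_an_a^t\le2K\Delta(A)^t$.

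Join $i\ne i'$ if $d(u_i,u_{i'})<\max\{s_i,s_{i'}\}$. Every subgraph has average degree at most $2n-2$, so the graph can be coloured with $2n-1$ colours. By the first paragraph, each colour class contributes at most $\max\{1,2^{t+1}K\}r^t$.
\end{proof}

By scaling we assume $\Delta(S)<1$, so that $N_0$ is a single point. We use cubes as in \cite{Ch}. A \emph{cube of level $j$} is a pair $Q=(z,j)$ with $z\in N_j$; we write $z_Q=z$ and $r_Q=r_j$. The parent of $(z,j+1)$ is $(z',j)$, where $z'$ is a fixed point of $N_j$ nearest to $z$. We write $P\preceq Q$, and say that $P$ is below $Q$, if $P$ is $Q$ or a descendant of $Q$.

For large $i$ we have $N_i=S$. So each $u\in S$ determines a cube $Q_j(u)$ of level $j$, the ancestor of $(u,i)$ for all large $i$. We also regard a cube $Q$ of level $j$ as the set $\{u\mid Q_j(u)=Q\}$. Then
\begin{equation}\label{cube}
\{u\mid d(u,z_Q)<r_Q/4\}\subseteq Q\subseteq B(z_Q,5r_Q/4).
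\end{equation}
The second inclusion follows by summing a geometric series. For the first, the centre of $Q_{j+1}(u)$ is at distance less than $r_j/2$ from $z_Q$, so its parent is $Q$.

Incomparable cubes are disjoint. Thus \eqref{cube} and Lemma~\ref{pack} give
\begin{equation}\label{anti}
\sum_{P\in\mathcal A}r_P^t\lesssim r_Q^t\quad\text{for every antichain $\mathcal A$ of cubes below }Q.
\end{equation}
We call a family $\mathcal A$ of cubes \emph{Carleson} if $\sum_{P\in\mathcal A,\,P\preceq Q}r_P^t\lesssim r_Q^t$ for every cube $Q$.

\begin{lemma}\label{weights}
There are functions $W_j\colon S^2\to[0,\infty[$, $j\ge0$, and a finite Carleson family $\cR$ with the following properties. Define measures on $S$ by
\[
\mu_j(u)=\sum_vW_j(u,v),\qquad\nu_j(u)=\sum_{v:\ r_{j+1}<d(u,v)\le r_j}W_j(u,v).
\]
\begin{itemize}
\item[\rm1)] $\mu_j(B(x,r_j))\le c_1r_j^t$ for all $x$ and $j$, where $c_1=c_1(K,p,t)$.
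\item[\rm2)] If $h$ vanishes off $B=B(x,r_j)$, then $[h]_B^p\le2\sum_{u\in B,\,v\in S}W_j(u,v)\nabla h(u,v)^p$.
\item[\rm3)] $W_j(u,\cdot)\ge W_{j-1}(u,\cdot)$ if $j\ge1$ and $Q_j(u)\notin\cR$.
\item[\rm4)] $\sum_{j\ge k}\nu_j(Q)\lesssim r_k^t$ for every cube $Q$ of level $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $B_Q=B(z_Q,4r_Q)$, so that $w_{B_Q}$ has mass at most $8^tKr_Q^t$. Start with $W_0=w_S$. For $j\ge1$ let $\cR_j$ consist of the cubes $Q$ of level $j$ with $\mu_{j-1}(Q)>(8^tK+1)r_j^t$, and set
\[
W_j(u,v)=\mathbf 1_{\{Q_j(u)\notin\cR_j\}}W_{j-1}(u,v)+\sum_{Q\in\cR_j}w_{B_Q}(u,v).
\]
Let $\cR=\bigcup_j\cR_j$. Then 3) holds. For large $j$ all $B_Q$ are singletons and no weight is added, so each point is selected at most once more. Hence $\cR$ is finite. A cube of level $j$ retains mass at most $(8^tK+1)r_j^t$ and meets boundedly many $B_Q$ of that level. This gives 1).

For 2), we claim that there is $A\supseteq B(x,r_j)$ with $W_j(u,\cdot)\ge w_A(u,\cdot)$ for all $u\in B(x,r_j)$. For $j=0$ take $A=S$. If the ball meets some $Q\in\cR_j$, take $A=B_Q$. Otherwise keep the set from step $j-1$. Now 2) follows from \eqref{net} and the symmetry of $w_A$.

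Fix a cube $Q^*$ of level $k$. For $j\ge k$ put $D_j=B(z_{Q^*},2r_k+2r_j)\supseteq Q^*$. For $j>k$ let $\cR_j'=\{Q\in\cR_j\mid B_Q\cap D_j\ne\emptyset\}$. Every $Q\in\cR_j'$ lies within distance $6r_j$ of $D_j$, hence in $D_{j-1}$. The mass removed from $Q$ exceeds the mass of $w_{B_Q}$ by at least $r_j^t$. Therefore
\[
\mu_j(D_j)\le\mu_{j-1}(D_{j-1})-\card(\cR_j')\,r_j^t.
\]
Summing gives $\sum_{j>k}\card(\cR_j')r_j^t\le\mu_k(D_k)\lesssim r_k^t$, so $\cR$ is Carleson.

For $u\in Q^*$ and all $j\ge k$ we have
\[
W_j(u,\cdot)\le W_k(u,\cdot)+\sum_{i>k}\sum_{Q\in\cR_i'}w_{B_Q}(u,\cdot).
\]
The right-hand side has mass $\lesssim r_k^t$ on $Q^*\times S$, and each pair $(u,v)$ enters at most one $\nu_j$. This proves 4).
\end{proof}

We now fix $\kappa\ge2$, then $\sigma$, an integer $m\ge2$, and $b$, such that
\begin{equation}\label{const}
c_1\kappa^{t-p}\le\tfrac18,\qquad\sigma=45\kappa,\qquad(80\kappa5^{-m})^\beta\le\tfrac18,\qquad b=32\sigma+5^m+2.
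\end{equation}
They depend only on $K,p,t$, so we may assume that $S$ was scaled to have $\Delta(S)=1/\kappa$. A further parameter $\lambda\in\,]0,1]$ will be fixed in Lemma~\ref{morrey}.

For $Q$ of level $j$ put $\eps(Q)=r_j^{-t}\nu_j(B(z_Q,br_j))$. By bounded overlap and Lemma~\ref{weights},~4),
\begin{equation}\label{epsC}
\sum_{P\preceq Q}\eps(P)r_P^t\lesssim r_Q^t.
\end{equation}
Define a family $\cS$ by induction on the level. Let $\mathcal C(Q)$ consist of $Q$ and its ancestors, up to but excluding the nearest proper ancestor in $\cS$; if there is none, take all ancestors. Put $Q$ into $\cS$ if $\sum_{P\in\mathcal C(Q)}\eps(P)\ge\lambda$. Such a cube has $\eps(Q)>0$, so $\cS$ is finite. Let $\cF=\cR\cup\cS$.

For a cube $Q$, let $\widehat Q\subseteq B(z_Q,8r_Q)$ be the union of the cubes of the same level at distance at most $2r_Q$ from $Q$. With $d(u,\emptyset)=\infty$, put
\[
\tau_Q(u)=\min\big\{r_Q,\tfrac12d(u,S\setminus\widehat Q)\big\}.
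\]
This function is $\frac12$-Lipschitz, equals $r_Q$ on $Q$, and vanishes off $\widehat Q$. Let $\cW(Q)$ be the finite family of cubes $P$ that contain a point $u_P$ with $r_P/5<\tau_Q(u_P)\le r_P$. Note that $Q\in\cW(Q)$. Finally, let $\cG=\bigcup_{Q\in\cF}\cW(Q)$.

\begin{lemma}\label{carl}
The family $\cG$ is Carleson, with a constant depending on $K,p,t,\lambda$.
\end{lemma}

\begin{proof}
Fix $Q^*$ of level $k$. The maximal cubes of $\cS$ below $Q^*$ form an antichain. Every other $Q\in\cS$ below $Q^*$ has $\mathcal C(Q)$ below $Q^*$, and $\lambda r_Q^t\le\sum_{P\in\mathcal C(Q)}\eps(P)r_Q^t$. For fixed $P$, the cubes $Q\in\cS$ with $P\in\mathcal C(Q)$ form an antichain below $P$. So \eqref{anti} and \eqref{epsC} show that $\cS$, and hence $\cF$, is Carleson.

Next, each $\cW(Q)$ is Carleson. Indeed, $d(u_P,u_{P'})<r_P/5$ implies $r_P/10<\tau_Q(u_{P'})<11r_P/10$. The levels of $P$ and $P'$ then differ by at most one, which leaves boundedly many $P'$. Thus Lemma~\ref{pack} applies with $s_P=r_P/5$. Each member of $\cW(Q)$ is below one of the boundedly many cubes forming $\widehat Q$, so also
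\begin{equation}\label{skirt}
\sum_{P\in\cW(Q)}r_P^t\lesssim r_Q^t.
\end{equation}

Consider the cubes $Q\in\cF$ for which $\cW(Q)$ has a member below $Q^*$. Those of level at least $k$ lie below boundedly many cubes of level $k$. By \eqref{skirt} and the Carleson property of $\cF$, their total contribution is at most a constant times $r_k^t$.

If $Q$ has level less than $k$, then $\{P\in\cW(Q)\mid P\preceq Q^*\}$ is determined by $\widehat Q\cap B(z_{Q^*},4r_k)$. As $\widehat Q$ is a union of cubes of level $k$, this intersection takes only boundedly many values. So only boundedly many distinct families occur, and each contributes $\lesssim r_k^t$.
\end{proof}

For $Q$ of level $j$ let $T(Q)=N_{j+m}\cap B(z_Q,13\cdot5^mr_j)$. This set has bounded cardinality.

\begin{lemma}\label{morrey}
For a suitable $\lambda=\lambda(K,p,t)$, every $f\colon S\to\R$ satisfies
\[
[f]_S^p\lesssim\sum_{Q\in\cG}r_Q^{t-p}\osc(f,T(Q))^p.
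\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the measure that, for each $Q\in\cG$, places mass $r_Q^{t-p}\osc(f,T(Q))^p$ at $z_Q$. For a suitable $H=H(K,p,t)$ we prove
\begin{equation}\label{ind}
|f(x)-f(y)|^p\le H\,d(x,y)^{p-t}\,\gamma\big(B(x,\sigma d(x,y))\big)
\end{equation}
by induction over the finitely many values of $\delta=d(x,y)$. The case $\delta=0$ is trivial. For $\delta>0$ choose $k\ge0$ with $\kappa\delta\le r_k<5\kappa\delta$, and put
\[
B=B(x,r_k),\qquad\Gamma=\gamma(B(x,\sigma\delta)),\qquad\Xi=(H\delta^{p-t}\Gamma)^{1/p}.
\]
We have to show that $|f(x)-f(y)|\le\Xi$.

Let $u\in B$ and $0<s\le16r_{k+m}$. By \eqref{const}, $s\le\delta/8$ and $B(u,\sigma s)\subseteq B(x,\sigma\delta)$. The induction hypothesis gives
\begin{equation}\label{IH}
|f(u)-f(v)|^p\le Hs^{p-t}\gamma(B(u,\sigma s))\le(\Xi/8)^p,\qquad v\in B(u,s).
\end{equation}
Let $\rho$ be the maximum of the $\tau_Q$ over all $Q\in\cF$ of level at least $k$, and $\rho=0$ if there are none.

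\smallskip
\emph{Case 1: $\rho>r_{k+m}$ somewhere on $B$.} Then there is $Q\in\cF\subseteq\cG$ with $r_{k+m}<r_Q\le r_k$ and $d(x,z_Q)\le9r_k\le\sigma\delta$. Choose $x',y'\in N_{k+m}$ within $r_{k+m}$ of $x$ and $y$, respectively. Both lie in $T(Q)$, so $|f(x')-f(y')|^p\le(5\kappa\delta)^{p-t}\Gamma$. If $H\ge2^p(5\kappa)^{p-t}$, then \eqref{IH} gives $|f(x)-f(y)|\le\Xi/2+\Xi/4$.

\smallskip
\emph{Case 2: $\rho\le r_{k+m}$ on $B$.} Let $g=f_\rho$ and $a=|g(x)-g(y)|$. By Lemma~\ref{smooth},~1) and \eqref{IH}, $|f(x)-f(y)|\le a+\Xi/4$. It suffices to show $a\le\Xi/2$. Put
\[
h(u)=\min\big\{|g(u)-g(y)|,\ a(1-d(u,x)/r_k)_+\big\}.
\]
Then $h(x)=a$, $h(y)=0$, $0\le h\le a$, $h$ vanishes off $B$, and $\nabla h\le\max\{\nabla g,a/r_k\}$. By Lemma~\ref{weights},~2),
\begin{equation}\label{energy}
a^p\delta^{t-p}\le2\sum_{u\in B,\,v\in S}W_k(u,v)\nabla h(u,v)^p.
\end{equation}
For $j\ge k$ let $U_j=\{u\in B\mid\rho(u)<r_j\}$. If $u\in U_j$, then none of $Q_k(u),\dots,Q_j(u)$ belongs to $\cF$. Therefore
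\begin{equation}\label{free}
W_k(u,\cdot)\le W_j(u,\cdot)\quad\text{and}\quad\sum_{i=k}^j\eps(Q_i(u))<\lambda,\qquad u\in U_j.
\end{equation}
We divide the pairs in the sum in \eqref{energy} into four groups.

(i) \emph{Pairs with $\nabla h\le a/r_k$.} They contribute at most $c_1r_k^{t-p}a^p\le\frac18a^p\delta^{t-p}$. All remaining pairs satisfy $0<d(u,v)\le r_k$ and $\nabla h\le\nabla g$.

(ii) \emph{Remaining pairs with $d(u,v)>r_{k+m}$.} We have $U_j=B$ and $B\subseteq B(z_{Q_j(x)},br_j)$ for $k\le j<k+m$. By \eqref{free}, the total weight of these pairs is at most
\[
\sum_{j=k}^{k+m-1}\nu_j(B)\le r_k^t\sum_{j=k}^{k+m-1}\eps(Q_j(x))\le\lambda r_k^t.
\]
Since $\nabla h\le a/r_{k+m}$ for them, they contribute at most $\lambda5^{mp}a^p\delta^{t-p}$.

(iii) \emph{Remaining pairs with $d(u,v)\le\rho(u)$.} Let $r_{j+1}<\rho(u)\le r_j$. Then $j\ge k+m$, $u\in U_{j-1}$ and $P:=Q_j(u)\in\cG$. Lemma~\ref{smooth},~3) gives $\nabla g(u,v)\lesssim\osc(f,T(P))/r_P$. By \eqref{free}, the pairs leading to a given $P$ have total weight at most $\mu_{j-1}(P)\lesssim r_P^t$. As $z_P\in B(x,\sigma\delta)$, this group contributes $\lesssim\Gamma$.

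(iv) \emph{Remaining pairs with $\rho(u)<d(u,v)\le r_{k+m}$.} Let $r_{j+1}<d(u,v)\le r_j$. Then $j\ge k+m$ and $u\in U_j$. Lemma~\ref{smooth},~2) and \eqref{IH} give $\nabla g(u,v)^p\lesssim Hr_j^{-t}\gamma(B(u,16\sigma r_j))$. By \eqref{free} and an exchange of sums, this group contributes
\[
\lesssim H\sum_{z\in B(x,\sigma\delta)}\gamma(\{z\})\sum_{j\ge k+m}r_j^{-t}\nu_j\big(U_j\cap B(z,16\sigma r_j)\big).
\]
Fix $z$ for which the inner sum is nonzero. Let $J$ be the last index of a nonzero term, and choose $u^*\in U_J\cap B(z,16\sigma r_J)$. For $j\le J$ we have $B(z,16\sigma r_j)\subseteq B(z_{Q_j(u^*)},br_j)$. So the inner sum is at most $\sum_{j=k}^J\eps(Q_j(u^*))<\lambda$. Hence this group contributes $\lesssim\lambda H\Gamma$.

The implied constants in (iii) and (iv) depend on neither $\lambda$ nor $H$. If $\lambda5^{mp}\le\frac18$, the groups (i) and (ii) can be absorbed into the left-hand side of \eqref{energy}. This leaves
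\[
a^p\le c_2(1+\lambda H)\delta^{p-t}\Gamma,\qquad c_2=c_2(K,p,t).
\]
Take $\lambda=\min\{5^{-mp}/8,\,2^{-p-1}/c_2\}$ and $H=\max\{2^p(5\kappa)^{p-t},\,2^{p+1}c_2\}$. Then $a\le\Xi/2$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Fix $\lambda$ as in Lemma~\ref{morrey}.

\emph{The graph.} In $S\times\R$, with the sum metric, consider the finite set
\[
V=(S\times\{0\})\cup\bigcup_{Q\in\cG}V_Q,\qquad V_Q=T(Q)\times\{5^{-m}r_Q\}.
\]
We identify $S$ with $S\times\{0\}$. A vertex of height $r_i$ lies over a point of $N_i$. Join any two vertices of the same $V_Q$ by a horizontal edge. Join each vertex of positive height to the next lower vertex over the same point by a vertical edge. The length $\ell_e$ of an edge $e$ is comparable to the height of its upper end. Each vertex lies in boundedly many $V_Q$ and has bounded degree.

For $\xi=(x,h)\in V$ and $r>0$, let $\mathcal E$ be the set of edges with an end in $B(\xi,2r)$. We claim that
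\begin{equation}\label{graph}
\sum_{e\in\mathcal E}\min\{\ell_e,r\}^t\lesssim r^t.
\end{equation}
Assign each edge to a cube $Q\in\cG$ such that $V_Q$ contains an upper end of the edge. Each cube receives boundedly many edges, of lengths comparable to $r_Q$. If $e\in\mathcal E$ and $\ell_e\le r$, its cube satisfies $r_Q\lesssim r$ and $d(z_Q,x)\lesssim r$. By Lemma~\ref{carl}, these edges contribute $\lesssim r^t$.

An edge with $\ell_e>r$ has an upper end of height at least $c'r$, where $c'=c'(K,p,t)>0$. So the ends of all such edges lie over one $c'r$-separated set, which has boundedly many points in $B(x,2r)$. Over each of these points, $B(\xi,2r)$ contains boundedly many vertices of height at least $c'r$, and at most one vertical edge passes from such a height to a height below $c'r$. Thus $\mathcal E$ has boundedly many edges with $\ell_e>r$. This proves \eqref{graph}.

\emph{The space.} By (F2) there is a compact $t$-regular $p$-PI space $Z$. Fix two points realizing its diameter. For each edge $e$ let $Z_e$ be a copy of $Z$ whose metric is scaled to diameter $\ell_e$ and whose measure is scaled by the $t$-th power of the same factor. Identify the two fixed points with the ends of $e$.

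Let $Y=V\cup\bigcup_eZ_e$ carry the glued metric. That is, $V$ and each $Z_e$ keep their metrics. The distance between points $y,y'$ not in a common piece is the minimum of $d(y,\xi)+d(\xi,\xi')+d(\xi',y')$ over the ends $\xi,\xi'$ of their pieces, where a vertex counts as its own end. Let $\mu$ be the sum of the measures on the $Z_e$. Then $Y$ is compact, it contains $S$ isometrically, and $\Delta(Y)\lesssim1\lesssim\Delta(S)$.

If $B(y,r)$ meets a piece not containing $y$, then it contains an end of that piece. Each piece contributes $\lesssim\min\{\ell_e,r\}^t$ to its measure. So \eqref{graph} gives $\mu(B(y,r))\lesssim r^t$.

\emph{Morrey's inequality.} Let $f$ be Lipschitz on $Y$ and $I=\int_Y(\Lip f)^pd\mu$. Put $a_e=[f]_{Z_e}$. By (F1) and scaling, $\sum_ea_e^p\lesssim I$. For a vertex $\xi=(z,h)$ with $h>0$ put
\[
b_\xi:=h^{-\beta}|f(\xi)-f(z,0)|\le\sum_e(\ell_e/h)^\beta a_e,
\]
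where the sum runs over the vertical edges between $\xi$ and $(z,0)$. The heights of their upper ends are distinct powers of $5$ and dominate their lengths. Young's convolution inequality therefore gives $\sum_\xi b_\xi^p\lesssim I$. For $Q\in\cG$,
\[
r_Q^{-\beta}\osc(f,T(Q))\lesssim\max_{e\subseteq V_Q}a_e+\max_{\xi\in V_Q}b_\xi .
\]
Lemma~\ref{morrey} now gives $[f]_S^p\lesssim I$.

Next take vertices $\xi=(z,h)$ and $\xi'=(z',h')$ with $h\ge h'$. If $z\ne z'$, then $d(z,z')\ge h'$ because the nets are nested. Hence $d(\xi,\xi')\ge h$, and we estimate $f(\xi)-f(\xi')$ by passing through $(z,0)$ and $(z',0)$. If $z=z'$, we sum along the vertical edges between the two vertices, whose lengths decrease geometrically and are at most $h-h'$. Together these give $[f]_V^p\lesssim I$. The definition of the glued metric then gives $[f]_Y^p\lesssim I$. Lemma~\ref{MtoP} finishes the proof.
\end{proof}

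\subsection{Proof of Theorem~\ref{main}}

By Remark~\ref{reduce} we take $q=p$. The implication (a)$\Rightarrow$(b) is trivial.

\medskip
(b)$\Rightarrow$(c). Choose finite sets $S_1\subseteq S_2\subseteq\cdots$ with $\card S_1\ge2$ and dense union in $\Theta$. Lemma~\ref{key} embeds $S_n$ into a compact $t$-regular $p$-PI space $Y_n$. The constants are uniform in $n$, and the diameters are bounded above and away from zero. By (F3), a subsequence converges inside a common compact space to a $t$-regular $p$-PI space $Y$. By a diagonal argument we may assume that the images of each point of $\bigcup_nS_n$ converge. The limits define an isometric embedding of $\bigcup_nS_n$ into $Y$, which extends to $\Theta$.

\medskip
(c)$\Rightarrow$(a). Let $\Theta\subseteq Y$. Regularity of $Y$ implies \eqref{hom}. By monotone convergence we may take $A$ finite. The constants of $Y$ are unchanged when $(d,\mu)$ is replaced by $(sd,s^t\mu)$, so we may assume $\Delta(A)=1$.

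Let $\pi\colon Y\to A$ be a nearest-point map and $\rho=\min\{1,\frac12d(\cdot,A)\}$. For $s\ge\rho(u)$, the set $\pi(B(u,16s))$ has diameter $\lesssim s$. Here and below the constants depend only on $p$, $t$ and the constant of $Y$. For $r_{j+1}<\rho(u)\le r_j$ put $A_u=\pi(N_{j+2}\cap B(u,11r_j))$. This set has bounded cardinality and depends measurably on $u$.

Given $f\colon A\to\R$, let $g=(f\circ\pi)_\rho$. By Lemma~\ref{smooth}, $g$ is a Lipschitz extension of $f$, and
\[
\Lip g(u)^p\lesssim\sum_{(x,y)\in A_u^{(2)}}\nabla f(x,y)^p,\qquad u\notin A.
\]
Since $\mu(A)=0$, (F1) provides a ball $B$ of bounded radius, independent of $f$, such that
\[
[f]_A^p\lesssim\int_{B\setminus A}\sum_{(x,y)\in A_u^{(2)}}\nabla f(x,y)^p\,\mu(du).
\]
Apply this pathwise to $f=d_\cX(X_\theta,X_\cdot)$ for each $\theta\in A$. The triangle inequality gives
\[
\max_{\theta\ne\vartheta\in A}\frac{d_\cX(X_\theta,X_\vartheta)^p}{d(\theta,\vartheta)^{p-t}}\lesssim\int_{B\setminus A}\sum_{(x,y)\in A_u^{(2)}}\frac{d_\cX(X_x,X_y)^p}{d(x,y)^p}\,\mu(du).
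\]
The right-hand side has expectation $\lesssim M\mu(B)\lesssim M$. This is \eqref{crit}.

Finally, \eqref{cover} follows from \eqref{hom}. The modification is obtained from (a), applied to a countable dense set, and the observation at the start of this section.\qed

\subsection{Proof of Theorem~\ref{content}}\label{lastproof}

We connect nearby points of a finite set by paths in a graph whose long edges are rare.

\begin{lemma}\label{paths}
Let $T$ be a finite metric space, $a>0$, $\Lambda\ge2$ and $R_k=6^ka$. There are sets $E_k\subseteq T^2$, $k\ge0$, of pairs at distance at most $12R_k$, with $\card E_k\le\Lambda^{1-k}\card T$ and the following property. Any $x,y\in T$ with $d(x,y)\le a$ are joined by a path that uses at most two pairs from each $E_k$, in either direction. The first entry of each pair used from $E_k$ is within $\frac52R_k$ of $x$ or $y$.
\end{lemma}

\begin{proof}
Put $P_0=T$ and $V_0(z)=\{z\}$. For $k\ge1$ put $V_k(z)=B(z,R_k)$ and $T^k=\{z\mid\card V_k(z)\ge\Lambda^k\}$. Let $P_k$ be a maximal subset of $T^k$ with mutual distances greater than $2R_k$. For each $k\ge0$, the sets $V_k(z)$, $z\in P_k$, are disjoint and have at least $\Lambda^k$ points. Hence $\card P_k\le\Lambda^{-k}\card T$.

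For $z\in P_k\cap T^{k+1}$, choose a parent $z'\in P_{k+1}$ within $2R_{k+1}$ and put $(z,z')$ into $E_k$. For $z\in P_k\setminus T^{k+1}$, put all pairs $(z,z')$ with $z'\in P_k\cap B(z,5R_k)$ into $E_k$. There are fewer than $\Lambda$ such $z'$, since their sets $V_k(z')$ lie in $V_{k+1}(z)$. This proves the bound on $\card E_k$.

Starting from $x_0=x$ and $y_0=y$, pass to parents until one of $x_k,y_k$ is not in $T^{k+1}$. This happens because $T^k$ is eventually empty. Then $d(x_k,y_k)\le4\sum_{i=0}^kR_i\le5R_k$, so a pair in $E_k$ joins $x_k$ and $y_k$. Also $d(x,x_i)$ and $d(y,y_i)$ are at most $2\sum_{l=1}^iR_l\le\frac52R_i$ for $i\le k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{content}]
Now $\lesssim$ refers to constants depending only on $p,q,t$. Let $\delta_l=2^{-l}\Delta(\Theta)$. Choose nested maximal $\delta_l$-separated sets $T_l$, $l\ge0$, and put $D=\bigcup_lT_l$. By \eqref{cover}, $\card T_l\le3^tC\delta_l^{-t}$. Let $F_l$ contain, for each $x\in T_{l+1}$, one pair $(x,x')$ with $x'\in T_l$ and $d(x,x')<\delta_l$.

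Fix $n\ge0$. Apply Lemma~\ref{paths} to $T_n$ with $a=8\delta_n$ and $\Lambda=4\cdot6^{q+t}$. To each pair $e=(u,v)$ in the disjoint union of the $F_l$, $l\ge n$, and the $E_k$, $k\ge0$, assign $\xi_e=d_\cX(X_u,X_v)^p$, a weight $c_e$ and a ball $B_e$:
\begin{align*}
c_e&=2^{(l-n)(q-t)/2},&B_e&=B(u,4\delta_n)&&\text{for }e\in F_l,\\
c_e&=2^k,&B_e&=B(u,3R_k)&&\text{for }e\in E_k.
\end{align*}

Let $\theta\in\Theta$ and $x,y\in D\cap B(\theta,2\delta_n)$. Following the pairs in the $F_l$, we reach points $x',y'\in T_n$ without leaving $B(\theta,4\delta_n)$. Join $x'$ and $y'$ by Lemma~\ref{paths}. Every pair $e$ on the resulting path from $x$ to $y$ has $\theta\in B_e$, and the sum of $c_e^{-1/p}$ along the path is bounded. By the triangle inequality,
\[
\Phi_n(\theta):=\sup_{x,y\in D\cap B(\theta,2\delta_n)}d_\cX(X_x,X_y)^p\lesssim\sup_ec_e\xi_e\mathbf 1_{B_e}(\theta).
\]
Countable subadditivity of the content gives $\int\sup_ih_i\,d\cH^s_\infty\le\sum_i\int h_i\,d\cH^s_\infty$. Together with \eqref{mom}, this yields for $s\in[0,t]$
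\begin{align}
\E^*\int\Phi_n\,d\cH^s_\infty
&\lesssim MC\delta_n^{q-t+s}\bigg(\sum_{l\ge n}2^{-(l-n)(q-t)/2}+\sum_{k\ge0}\Big(\frac{2\cdot6^{q+s}}\Lambda\Big)^k\bigg)\notag\\
&\lesssim MC\delta_n^{q-t+s}.\label{Phi}
\end{align}

The variables $\sup_\theta\Phi_n(\theta)$ decrease in $n$. By \eqref{Phi} with $s=0$ they tend to zero almost surely. So $X$ is almost surely uniformly continuous on $D$, and we obtain the continuous modification $\widetilde X$. By continuity, $O_\delta^p\le\Phi_n$ for $\delta_n<\delta\le2\delta_n$, which proves \eqref{osc}.

Every positive distance in $\Theta$ lies in some interval $[\delta_n,2\delta_n[$. Hence $G_\beta^p\le\sup_n\delta_n^{-\beta p}\Phi_n$, and summing \eqref{Phi} proves \eqref{point}.

Finally, let $\beta\in[\beta_*,q/p[$. For each $s\in\,]p(\beta-\beta_*),t]$, inequality \eqref{point} gives $\cH^s_\infty(\{G_\beta=\infty\})=0$ almost surely. Letting $s$ decrease to $p(\beta-\beta_*)$ along a sequence gives the dimension bound.
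\end{proof}

\appendix
\section{Results on PI spaces}

We use the following published results. In complete doubling spaces, our form of the Poincar\'e inequality is quantitatively equivalent to the form with upper gradients \cite{Ke}.

\begin{itemize}
\item[(F1)] \cite{HK} In a $t$-regular $p$-PI space with $p>t$, every Lipschitz $f$ satisfies
\[
|f(x)-f(y)|^p\le c'd(x,y)^{p-t}\int_{B(x,c'd(x,y))}(\Lip f)^p\,d\mu,
\]
where $c'$ depends only on $p$, $t$ and the constant of the space.

\item[(F2)] For every $t\ge1$ there is a compact $t$-regular $1$-PI space: $[0,1]$ for $t=1$, and a Laakso space \cite{La} for $t>1$. Closed connected Riemannian manifolds and Carnot groups are regular $1$-PI spaces of their Hausdorff dimension \cite{HK}. By H\"older's inequality, all these are $p$-PI spaces for every $p\ge1$.

\item[(F3)] Let $(Y_n,\mu_n)$ be compact $t$-regular $p$-PI spaces with a common constant and with diameters bounded above and away from zero. Then a subsequence embeds isometrically into one compact space so that $Y_n\to Y$ in the Hausdorff distance, $\mu_n\to\mu$ weakly, and $(Y,\mu)$ is a $t$-regular $p$-PI space. This combines Gromov's compactness theorem with the stability of Poincar\'e inequalities \cite{Ke}; see also \cite{Che}.

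\item[(F4)] \cite{KZ} A $t$-regular $p$-PI space with $p>1$ is a $p'$-PI space for some $p'\in[1,p[$.

\item[(F5)] \cite{LN} A Lipschitz map from a doubling subset of a metric space into a Banach space extends to the whole space. Its Lipschitz constant increases by a factor depending only on the doubling constant of the subset.

\item[(F6)] \cite{Che,DMR} Almost all of a $t$-regular $p$-PI space $(Y,\mu)$ is covered by countably many Borel sets $U$, each with a Lipschitz map $\varphi\colon Y\to\R^k$, $k=k(U)$, with two properties. First, for every Lipschitz $f$ and almost every $x\in U$ there is $v\in\R^k$ with $f(y)-f(x)=v\cdot(\varphi(y)-\varphi(x))+o(d(x,y))$ as $y\to x$. Second, the image of $\mu|_U$ under $\varphi$ is absolutely continuous with respect to Lebesgue measure.
\end{itemize}

The last lemma is a variant of a result in \cite{DJS}. We include a proof because we need it without a lower bound on the measure.

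\begin{lemma}\label{MtoP}
Let $1\le t<p$, and let $Y$ be a compact metric space with at least two points and a Borel measure $\mu$. Suppose that $\mu(B(y,r))\le cr^t$ for all balls, and that
\[
|f(x)-f(y)|^p\le c\,d(x,y)^{p-t}\int_Y(\Lip f)^p\,d\mu
\]
for all Lipschitz $f$ and all $x,y$. Then $Y$ is a $t$-regular $p$-PI space with a constant depending only on $c,p,t$.
\end{lemma}

\begin{proof}
The indicator of a clopen set is Lipschitz and has $\Lip=0$, so $Y$ is connected. For $x\in Y$ and $0<r<2\Delta(Y)$ there is thus a point at distance $r/4$ from $x$. Testing with $(r/4-d(x,\cdot))_+$ gives $\mu(B(x,r))\ge(r/4)^t/c$.

Choose $\sigma\ge1$ with $c^2\sigma^{t-p}\le\frac12$. Given $f$ and $x\ne y$, put $a=|f(x)-f(y)|$ and $R=\sigma d(x,y)$. Testing with $\min\{|f-f(y)|,\,a(1-d(x,\cdot)/R)_+\}$ gives
\[
a^p\le c\,d(x,y)^{p-t}\int_{B(x,R)}(\Lip f)^p\,d\mu+\frac{a^p}2 .
\]
Hence $\osc(f,B(z,r))^p\le2c(2r)^{p-t}\int_{B(z,(1+2\sigma)r)}(\Lip f)^p\,d\mu$ for every ball. Together with the upper bound on $\mu$, this gives the Poincar\'e inequality.
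\end{proof}

\end{document}
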